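# Bridge-depth determines the graph classes on which Column Subset Selection is within a constant of the SVD

Claude

*Autonomous unpublished manuscript*

**Keywords:** Matrices; Subset selection; Graphical models; Bridge-depth; Hardness

## Abstract

The Column Subset Selection Problem asks for $k$ columns $C$ of a real matrix $A$ that minimize $\|A-CC^+A\|_F^2$. The optimum can exceed the error of the best rank-$k$ approximation by a factor approaching $k+1$. We determine which structures avoid this gap. For every matrix, we show that the largest gap obtainable by deleting and rescaling columns is attained on $k+1$ columns, and that a known sampling algorithm stays within it in expectation. For matrices with independent columns, we then evaluate the gap in terms of $L=(A^\top A)^{-1}$. If $L=B^\top B$ and $B$ has a prescribed zero pattern, the worst gap over all entries and all $k$ is an integer, for which we give an exact combinatorial formula. If the graph of $L$ ranges over a class of graphs, there is a dichotomy. The worst gap is at most $2^\beta$ for every $k$ if the class has bridge-depth at most $\beta$, and it equals $k+1$ for every $k$ if the bridge-depth is unbounded. Bounded treewidth does not help even when the benchmark is the optimal subset: for every fixed $\epsilon>0$, approximation within $k^{1-\epsilon}$ is NP-hard when the graph of $L$ is outerplanar.

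## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, and suppose that only $k$ of its columns can be kept. For $S\subseteq[n]$, let $A_S$ be the sub-matrix formed by the columns in $S$. We measure the quality of $S$ by

$$\mathrm{err}_A(S)=\|A-A_SA_S^+A\|_F^2,$$

the total squared distance from the columns of $A$ to the span of $A_S$. If $A^\top A$ is the covariance matrix of a Gaussian vector, this is the total variance that remains after the variables in $S$ are observed. We study the following problem.

**Problem:** Column Subset Selection Problem in Frobenius Norm (CSSP-F)
**Instance:** A matrix $A\in\mathbb R^{m\times n}$ and an integer $0\le k<\operatorname{rank}A$.
**Output:** A set $S$ of $k$ columns minimizing $\mathrm{err}_A(S)$.

All approximation factors in this paper refer to the squared norm. Let $\mathrm{opt}_k(A)$ be the optimal value, and let $\tau_k(A)=\sum_{i>k}\sigma_i(A)^2$ be the error of the truncated SVD. The *gap* of the instance is

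$$\mathrm{gap}_k(A)=\mathrm{opt}_k(A)/\tau_k(A).$$

It lies between $1$ and $k+1$, and the upper bound is best possible [10]. Çivril [5] studied the hardness of CSSP-F under the Unique Games Conjecture and closed by asking for a constant factor approximation. Nearly all known guarantees are proved against $\tau_k(A)$. This leads to the question we address: for which matrices are exactly $k$ columns as good as the SVD, up to a factor that does not depend on $k$?

The difficulty stressed in [5] is that the objective is global, since it involves all the columns which are not selected. Our first theorem shows that the worst gap is nevertheless a local quantity. For a set $T$ of linearly independent columns, rescale $(A_T^\top A_T)^{-1}$ symmetrically to have unit diagonal, and let $\gamma(T)$ be its largest eigenvalue. Let $\gamma_k(A)$ be the maximum of $\gamma(T)$ over the independent sets of size $k+1$. Taking traces gives $\gamma_k(A)\le k+1$.

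Our algorithm throughout is *projection sampling* [1,6]. It takes the matrix $V\in\mathbb R^{k\times n}$ whose rows are the top $k$ right singular vectors of $A$, and returns a set $S$ of size $k$ with probability $\det(V_S)^2$. This takes one SVD and $O(nk^2)$ further operations.

**Theorem 1.1.** *For every real matrix $A$ and every $k<\operatorname{rank}A$, projection sampling satisfies*

$$\mathbb E\,\mathrm{err}_A(S)\le\gamma_k(A)\,\tau_k(A).$$

*Moreover, $\gamma_k(A)$ is the maximum of $\mathrm{gap}_k(AD)$ over the nonnegative diagonal matrices $D$ with $\operatorname{rank}AD>k$, and the maximum is attained by a $D$ with $k+1$ nonzero entries.*

Thus one algorithm matches the worst gap on every family of matrices that is closed under deleting and rescaling columns. We use this to solve the two standard models of structured covariance.

The first model is a sparse system of noisy linear equations. A *pattern* $P$ is a bipartite graph between a set of rows and the columns $[n]$. A matrix $B$ *fits* $P$ if all its nonzero entries are at edges of $P$. We say that $A$ *has pattern* $P$ if its columns are independent and $(A^\top A)^{-1}=B^\top B$ for some $B$ that fits $P$. We call $P$ *feasible* if such an $A$ exists. For example, the Gaussian Bayesian networks on a directed acyclic graph correspond to the pattern with one row for each vertex, adjacent to that vertex and to its parents.

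A subtree of $P$ is *admissible* if each of its column nodes has degree at most two in it. The *leaf number* $\ell(P)$ is the largest number of column nodes of degree one in an admissible tree.

**Theorem 1.2.** *For every feasible pattern $P$,*

$$\sup\{\mathrm{gap}_k(A): A\text{ has pattern }P,\ 0\le k<n\}=\ell(P).$$

*Projection sampling has expected error at most $\ell(P)\,\tau_k$ on every such $A$, and on every matrix obtained from it by deleting columns.*

The last assertion covers models with latent variables.

The second model is an undirected graphical model. We say that $A$ *has graph* $G$ if its columns are independent and the $(i,j)$ entry of $(A^\top A)^{-1}$ vanishes whenever $i\ne j$ are not adjacent in $G$. For $k<|V(G)|$, let $\rho_k(G)$ be the supremum of $\mathrm{gap}_k(A)$ over these matrices.

One might expect treewidth to control $\rho_k(G)$, as it controls the cost of inference. A small example shows that it does not. Consider the pattern of the equations $s_j=s_{j-1}+b_j$, which compute the partial sums of a sequence. Its graph is a chain of triangles and has treewidth two. Yet an admissible tree can run through the $s_j$ and have every $b_j$ as a leaf, so the gap is unbounded. The correct parameter is *bridge-depth*, introduced by Bougeret, Jansen and Sau [3] in the study of kernels for Vertex Cover. It is defined like treedepth, except that a whole tree of bridges may be deleted in one step (Definition 4.5).

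**Theorem 1.3.** *Let $\mathcal G$ be any class of graphs.*

1. *If every graph in $\mathcal G$ has bridge-depth at most $\beta$, then for all $k$ projection sampling has expected error at most $2^\beta\tau_k(A)$ on every $A$ with graph in $\mathcal G$. For each $\beta\ge1$, some graph $G$ of bridge-depth $\beta$ has $\max_k\rho_k(G)=2^\beta$.*
2. *If $\mathcal G$ has unbounded bridge-depth, then $\sup_{G\in\mathcal G}\rho_k(G)=k+1$ for every $k\ge1$.*

In particular, no class of graphs has a gap of intermediate growth, such as $\log k$ or $\sqrt k$. For chordal graphs we also find $\max_k\rho_k(G)$ exactly (Corollary 4.7).

Since $\tau_k(A)\le\mathrm{opt}_k(A)$, bounded leaf number and bounded bridge-depth each give a constant factor approximation in the sense asked for in [5], with no assumption on the condition number. A large gap does not by itself exclude an algorithm that uses a better lower bound than the SVD. Our last theorem excludes one already at treewidth two.

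**Theorem 1.4.** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate CSSP-F within $k^{1-\epsilon}$, even for rational matrices that have an outerplanar graph and a pattern with at most three entries in each row.*

The entries of these instances have polynomially many bits, but their condition numbers are not polynomially bounded.

## 2. Related work

Deshpande, Rademacher, Vempala and Wang [10] proved the bound $k+1$ by volume sampling, and Deshpande and Rademacher [9] made it algorithmic. Better factors are possible with more than $k$ columns [4,14]. For exactly $k$ columns, Dereziński, Khanna and Mahoney [7] improved the bound under assumptions on the singular values. Our assumptions place no restriction on the singular values, because they allow all positive diagonal matrices. Volume sampling itself would not give our results: on $\operatorname{diag}(1,\dots,1,\eta)$ with $k$ ones, its expected error is $(k+1)\tau_k/(1+k\eta^2)$.

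Projection sampling was proposed for CSSP-F by Belhadji, Bardenet and Chainais [1]. Cortinovis and Kressner [6], building on Osinsky [18], call it adaptive randomized pivoting and prove that it achieves the factor $k+1$. Epperly [11] relates this to volume sampling for least squares, where the Cauchy–Binet computation that we use appears in the work of Dereziński and Warmuth [8]. Those analyses pass through an oblique projection whose expected error is $(k+1)\tau_k$ in general position. We keep the orthogonal projection and bound it separately on each set of $k+1$ columns.

For the statistical interpretation of CSSP-F, see Sood and Hastie [21]. The closest work on graphical models is by Mahalanabis and Štefankovič [17]. They prove that the exact problem is NP-hard for Gaussian free fields, and they give a message passing approximation scheme for bounded treewidth. For general models, the running time of that scheme depends on the condition number. Theorem 1.4 shows that it cannot be made polynomial in the input length unless P = NP. Fornace and Lindsey [12] analyze greedy selection for inverse Laplacians through submodularity.

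On the complexity side, Shitov [20] proved that CSSP-F is NP-complete without assuming the Unique Games Conjecture. Ipsen and Saibaba [15] treat several other selection criteria. Our reduction starts from Exact Cover by 3-sets (X3C), whose direct encoding by an incidence matrix is shown in [5] to fail. We use the standard encoding of X3C by products of primes [13].

Three further ideas are borrowed. Bounding an eigenvalue through a decomposition into sparse squares is the factor width argument of Boman, Chen, Parekh and Toledo [2]. The tree in Lemma 4.2 is a linear algebraic version of a theorem of Lovász [16]. The relation between bridge-depth and necklace minors is from [3]. That paper proves the bound $2^{\mathrm{bd}(G)}$ for a different quantity, the size of a minimal blocking set, and our induction in Lemma 4.8 follows the same decomposition of the graph.

## 3. Preliminaries and notation

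We write $A_i$ for the $i$th column of $A$ and $A_{(j)}$ for its $j$th row. The sub-matrix of $B$ with rows $J$ and columns $H$ is $B_{J,H}$. The distance from a vector $v$ to the span of $A_S$ is $d(v,A_S)$. Graphs are finite and simple. A symmetric matrix is *supported on* $G$ if its nonzero off-diagonal entries are at edges of $G$. We write $\ell(B)$ for the leaf number of the pattern of nonzero entries of $B$. In an admissible tree, the column nodes of degree one are called *leaves*, and those of degree two are called *hinges*.

Both $\mathrm{err}_A(S)$ and $\tau_k(A)$ depend only on $A^\top A$. Suppose that $A$ has independent columns, and let $L=(A^\top A)^{-1}$. We use two standard consequences of block inversion. First, if $U=[n]\setminus S$, then the components of the columns in $U$ orthogonal to $A_S$ have Gram matrix $(L_{U,U})^{-1}$. Hence, for $i\in U$,

$$\mathrm{err}_A(S)=\operatorname{tr}\,(L_{U,U})^{-1},\qquad d(A_i,A_S)^2=\big((L_{U,U})^{-1}\big)_{ii}=\max_{f\ne0,\ f_S=0}\frac{f_i^2}{f^\top Lf}.\tag{1}$$

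Second, if $L=B^\top B$ and $H=[n]\setminus T$, then for $f\in\mathbb R^T$,

$$f^\top(A_T^\top A_T)^{-1}f=\min_{y\in\mathbb R^H}\|B_Tf+B_Hy\|^2.\tag{2}$$

Every $B$ with independent columns arises in this way, from $A=B(B^\top B)^{-1}$. Multiplying a column of $A$ by a positive number divides the same column of $B$ by that number, so it changes neither the pattern nor the graph.

## 4. The gap of the Subset Selection Problem

### 4.1. From $k+1$ columns to the whole matrix

The following lemma also allows an approximate SVD.

**Lemma 4.1.** *Let $k<\operatorname{rank}A$, and let $V\in\mathbb R^{k\times n}$ have orthonormal rows lying in the row space of $A$. If a set $S$ of size $k$ is drawn with probability $\det(V_S)^2$, then*

$$\mathbb E\,\mathrm{err}_A(S)\le\gamma_k(A)\,\|A-AV^\top V\|_F^2.$$

**Proof.** The probabilities sum to one by the Cauchy–Binet formula. For each set $T$ of size $k+1$, define $c=c(T)\in\mathbb R^T$ by

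$$c\cdot x=\det\begin{pmatrix}V_T\\ x^\top\end{pmatrix}\qquad(x\in\mathbb R^T).$$

Then $V_Tc=0$ and $c_i=\pm\det V_{T\setminus i}$. Grouping the pairs $(S,i)$ with $i\notin S$ according to $T=S\cup\{i\}$ gives

$$\mathbb E\,\mathrm{err}_A(S)=\sum_{|T|=k+1}\ \sum_{i\in T}c_i(T)^2\,d(A_i,A_{T\setminus i})^2.$$

We claim that every $T$ satisfies

$$\sum_{i\in T}c_i^2\,d(A_i,A_{T\setminus i})^2\le\gamma_k(A)\,\|A_Tc\|^2.\tag{3}$$

Suppose that $T$ is independent, and let $\Delta$ be the diagonal part of $(A_T^\top A_T)^{-1}$. By definition, $(A_T^\top A_T)^{-1}\preceq\gamma(T)\Delta$. Inverting gives $\Delta^{-1}\preceq\gamma(T)A_T^\top A_T$. By (1) applied to $A_T$, we have $\Delta_{ii}^{-1}=d(A_i,A_{T\setminus i})^2$, and (3) follows.

Suppose that $T$ is dependent. We may assume $c\ne0$. Then $V_T$ has rank $k$ and its kernel is spanned by $c$. This kernel contains the nonzero kernel of $A_T$, because the rows of $V$ lie in the row space of $A$. Hence $A_Tc=0$. Every column with $c_i\ne0$ is then spanned by the other columns in $T$, so the left side of (3) is zero.

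Finally, we sum the right side of (3) one row of $A$ at a time. By Cauchy–Binet,

$$\sum_T\|A_T\,c(T)\|^2=\sum_{j=1}^m\det\left[\begin{pmatrix}V\\A_{(j)}\end{pmatrix}\begin{pmatrix}V\\A_{(j)}\end{pmatrix}^{\!\top}\right].$$

The $j$th determinant is the squared distance from $A_{(j)}$ to the row space of $V$. The sum is therefore $\|A-AV^\top V\|_F^2$. □

**Proof of Theorem 1.1.** The first assertion is Lemma 4.1 for the top singular vectors. Rescaling the columns in $T$ by positive numbers does not change $\gamma(T)$, so $\mathrm{gap}_k(AD)\le\gamma_k(AD)\le\gamma_k(A)$.

For the converse, take $T$ attaining $\gamma_k(A)$. Let $D$ equal $\Delta^{1/2}$ on $T$ and zero elsewhere. The inverse Gram matrix of the nonzero columns of $AD$ has unit diagonal and largest eigenvalue $\gamma(T)$. Hence $\tau_k(AD)=1/\gamma(T)$, and each nonzero column is at distance one from the span of the others. Every set of $k$ columns misses one of them, so $\mathrm{opt}_k(AD)\ge1$. □

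### 4.2. Zero patterns

We first describe the idea. By (2), restricting attention to $T$ amounts to eliminating the other variables from the equations given by the rows of $B$. Eliminating a variable combines two equations that contain it. An admissible tree records a sequence of such steps: the hinges are the eliminated variables, and the leaves are the variables of the resulting equation. We show that the gap is the size of the longest equation that can be derived in this way.

#### 4.2.1. The upper bound

**Lemma 4.2.** *If $A$ has independent columns and $(A^\top A)^{-1}=B^\top B$, then $\gamma(T)\le\ell(B)$ for every nonempty $T\subseteq[n]$.*

**Proof.** Let $H=[n]\setminus T$ and $h=|H|$. The right side of (2) is the squared distance from $B_Tf$ to the span of $B_H$, which is a quotient of two Gram determinants. By Cauchy–Binet,

$$f^\top(A_T^\top A_T)^{-1}f=\sum_{|J|=h+1}(\xi_J\cdot f)^2,\qquad\text{where}\quad\xi_J\cdot f=\frac{\det\big(B_{J,H}\ \ B_{J,T}f\big)}{\sqrt{\det(B_H^\top B_H)}}.\tag{4}$$

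We claim that each $\xi_J$ has at most $\ell(B)$ nonzero entries.

Let $\xi_J\ne0$. Then $B_{J,H}$ has rank $h$. Expanding the determinant along its last column gives $\xi_J^\top=z^\top B_{J,T}$, where $z$ spans the left kernel of $B_{J,H}$. Let $Z$ be the support of $z$. The left kernel of $B_{Z,H}$ is also one-dimensional. So the matrix $\operatorname{diag}(z_Z)B_{Z,H}$ has rank $|Z|-1$, and each of its columns sums to zero.

Choose $|Z|-1$ independent columns of this matrix. Each is a linear combination of vectors $e_a-e_b$, with $a$ and $b$ in its support. It is not in the span of the other chosen columns, so one of these vectors is not in that span either. Replacing the chosen columns by such vectors one at a time, we obtain $|Z|-1$ independent vectors of the form $e_a-e_b$. They are the edges of a spanning tree on $Z$. Each edge comes from a different column in $H$, and that column of $B$ is nonzero at both ends of the edge. Subdivide each edge by its column.

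If $(\xi_J)_i\ne0$, then column $i\in T$ of $B$ is nonzero in some row of $Z$. Attach $i$ to one such row. The result is an admissible tree whose leaves are the support of $\xi_J$. This proves the claim.

By (4) and the Cauchy–Schwarz inequality,

$$f^\top(A_T^\top A_T)^{-1}f\le\ell(B)\sum_{i\in T}f_i^2\sum_J(\xi_J)_i^2=\ell(B)\sum_{i\in T}f_i^2\,\big((A_T^\top A_T)^{-1}\big)_{ii}.$$

This says that $\gamma(T)\le\ell(B)$. □

#### 4.2.2. The lower bound

The second part of Theorem 1.1 does not suffice here, since it deletes columns. In an instance with pattern $P$ all columns can be selected, and even a very short column may point in a useful direction. We have to show that selecting hinges brings no advantage.

**Lemma 4.3.** *Let $P$ be feasible, and let it contain an admissible tree with $r$ row nodes and $\ell\ge1$ leaves. For $k=n-r$, the supremum of $\mathrm{gap}_k(A)$ over the matrices with pattern $P$ is at least $\ell$.*

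**Proof.** The tree has $r-1$ hinges. Let $T$ consist of all other columns of $P$, so that $|T|=k+1$. Define a matrix $X$ that fits $P$ as follows. Each leaf has entry $1$ in its adjacent row of the tree. Each hinge has entries $1$ and $-1$ in its two adjacent rows. All other entries are zero. The hinge columns form a basis of the vectors that are supported on the $r$ rows of the tree and sum to zero.

Let $B_0$ fit $P$ and have independent columns, and put $B_\eta=X+\eta B_0$. Some maximal minor of $B_\eta$ is a nonzero polynomial in $\eta$, so $B_\eta$ has independent columns for all small $\eta>0$. Let $A^{\eta,\delta}$ be the matrix $B_\eta(B_\eta^\top B_\eta)^{-1}$ with its hinge columns multiplied by $\delta>0$. It has pattern $P$.

We first compute the SVD error. As $\delta\to0$, the value $\tau_k(A^{\eta,\delta})$ tends to the smallest eigenvalue of the Gram matrix of the columns in $T$. The inverse of that Gram matrix is given by (2). Since the hinge columns of $X$ are independent, the form (2) converges as $\eta\to0$ to the corresponding form for $X$, which is

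$$f\mapsto\frac1r\Big(\sum_{i\text{ a leaf}}f_i\Big)^2.$$

Its largest eigenvalue is $\ell/r$. Thus

$$\lim_{\eta\to0}\ \lim_{\delta\to0}\ \tau_k(A^{\eta,\delta})=r/\ell.\tag{5}$$

Now fix a set $S$ of size $k$. Its complement $U$ has size $r$. Let $E_\eta(S)$ be the contribution of the columns in $U\cap T$ to the error of $S$. It does not depend on $\delta$.

**Case 1:** The columns of $X_U$ are dependent. Take $f\ne0$ supported on $U$ with $Xf=0$. The hinge columns are independent, so $f_i\ne0$ for some $i\in U\cap T$. By (1), $E_\eta(S)\ge f_i^2/(\eta^2\|B_0f\|^2)$, which tends to infinity.

**Case 2:** The columns of $X_U$ are independent. Then $U$ consists of leaves and hinges, and the restriction $Y$ of $X_U$ to the rows of the tree is an invertible $r\times r$ matrix. By (1), $E_\eta(S)$ tends to the sum of the squared entries of $Y^{-1}$ in the rows indexed by leaves. The matrix $Y$ is a sub-matrix of the incidence matrix of a directed graph. It is therefore totally unimodular, and $Y^{-1}$ is integral. A column $g$ of $Y^{-1}$ satisfies $Yg=e_a$ for some $a$. Adding the coordinates of this equation shows that the entries of $g$ at the leaves sum to one. They are integers, so their squares sum to at least one. Over the $r$ columns we get $\lim_{\eta\to0}E_\eta(S)\ge r$.

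There are finitely many sets $S$. Hence $\mathrm{opt}_k(A^{\eta,\delta})\ge r-o(1)$ as $\eta\to0$, uniformly in $\delta$. Comparing with (5) proves the lemma. □

**Proof of Theorem 1.2.** By Lemma 4.2, $\gamma_k\le\ell(P)$ for every matrix with pattern $P$ and for every column sub-matrix of it. Theorem 1.1 gives the upper bounds, and Lemma 4.3 gives the lower bound. □

The leaf number is often easy to bound. The following case allows arbitrary equations in two variables, coupled through a few global variables.

**Corollary 4.4.** *If deleting $t$ columns of a feasible pattern $P$ leaves at most two entries in each row, then projection sampling has expected error at most $(2t+2)\tau_k(A)$ on every $A$ with pattern $P$.*

**Proof.** Suppose that an admissible tree uses $t_1$ of these columns as leaves and $t_2$ as hinges. Deleting them leaves $t_2+1$ components, each of which is a path. So the tree has at most $t_1+2(t_2+1)\le2t+2$ leaves. □

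### 4.3. Graphs

A *tree of bridges* in $G$ is a subtree, possibly a single vertex, all of whose edges are bridges of $G$.

**Definition 4.5.** (See [3, Definition 3.1 and Proposition 3.2].) The *bridge-depth* $\mathrm{bd}(G)$ of the graph with no vertices is zero. For a disconnected graph, it is the maximum over the components. For a connected graph,

$$\mathrm{bd}(G)=1+\min_Z\mathrm{bd}(G-Z),$$

where $Z$ ranges over the vertex sets of the trees of bridges of $G$.

A *necklace of length $t$* in $G$ is a sequence $V_0,\dots,V_t$ of disjoint connected vertex sets with at least two edges between any two consecutive sets. We use the following result.

**Theorem 4.6.** (See [3, Section 4].) *The bridge-depth of a graph is bounded by a function of the length of its longest necklace.*

To apply the results on patterns, let $P_G$ be the pattern with $n=|V(G)|$ rows for each maximal clique of $G$, each adjacent to the vertices of that clique. It is feasible, and a matrix with pattern $P_G$ has graph $G$. Theorem 1.2 gives

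$$\max_k\rho_k(G)\ge\ell(P_G).\tag{6}$$

**Corollary 4.7.** *If $G$ is chordal, then $\max_k\rho_k(G)=\ell(P_G)$.*

**Proof.** Cholesky factorization along a perfect elimination ordering creates no fill-in [19]. So every positive definite matrix supported on $G$ equals $B^\top B$, where $B$ has $n$ rows and each row is supported on a clique. After permuting the rows and adding zero rows, $B$ fits $P_G$. Apply Theorem 1.2. □

#### 4.3.1. Bounded bridge-depth

For other graphs fill-in may be unavoidable, and we have to choose the factorization with care.

**Lemma 4.8.** *Every positive definite $L$ supported on a nonempty graph $G$ has a factorization $L=B^\top B$ with $\ell(B)\le2^{\mathrm{bd}(G)}$.*

**Proof.** We use induction on the number of vertices. If $G$ is disconnected, we factor the components separately. Let $G$ be connected with $\mathrm{bd}(G)=\beta$, and choose a tree of bridges $Z$ with $\mathrm{bd}(G-Z)=\beta-1$. No bridge lies on a cycle. Hence $Z$ induces a tree, and each component $C$ of $G-Z$ has exactly one neighbor $z_C$ in $Z$. Completing squares, we get

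$$x^\top Lx=\sum_C(x_C-x_{z_C}w_C)^\top L_{C,C}\,(x_C-x_{z_C}w_C)+x_Z^\top L'x_Z$$

for suitable vectors $w_C$. The Schur complement $L'$ is positive definite and differs from $L_{Z,Z}$ only on the diagonal.

By repeatedly eliminating an end vertex of the tree $Z$, we write $x_Z^\top L'x_Z$ as a sum of squares of linear forms in at most two variables each. Call these forms the *$Z$-rows*. By induction, $L_{C,C}=F_C^\top F_C$ with $\ell(F_C)\le2^{\beta-1}$. Call the coordinates of $F_C(x_C-x_{z_C}w_C)$ the *$C$-rows*. Let $B$ consist of all these rows.

Consider an admissible tree for $B$. Call a node *central* if it is a $Z$-row or a column in $Z$. Central nodes have degree at most two in the tree. Deleting them breaks the tree into pieces. Each piece is an admissible tree for a single $F_C$, and its columns keep their degrees. So each piece contains at most $2^{\beta-1}$ leaves. If there are no central nodes, we are done.

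Otherwise, the only central node that can be adjacent to a piece belonging to $C$ is $z_C$. Since there are no cycles, the piece is attached to it by exactly one edge. Contract each piece to a point. The resulting tree has maximum degree at most two, so it is a path. Each piece and each central leaf is an end of this path. The number of leaves is therefore at most $2\cdot2^{\beta-1}$. □

#### 4.3.2. Unbounded bridge-depth

**Lemma 4.9.** *If $G'$ is a minor of $G$ and $k<|V(G')|$, then $\rho_k(G)\ge\rho_k(G')$.*

**Proof.** Let $A'$ have graph $G'$ and inverse Gram matrix $L'$. Let $V_i\subseteq V(G)$ be the branch set of the vertex $i$ of $G'$. Let $\Phi$ be the matrix whose $i$th column is the indicator vector of $V_i$, normalized to unit length.

There is a symmetric $L_0$ supported on $G$ with $\Phi^\top L_0\Phi=L'$. To obtain it, use one diagonal entry in each branch set, and one edge of $G$ for each edge of $G'$. Let $\Lambda$ be the sum of the Laplacians of the graphs $G[V_i]$ and the identity on the vertices outside the branch sets. It is positive semidefinite, it is supported on $G$, and its kernel is the range of $\Phi$.

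Write $L=L_0+M\Lambda$ in blocks with respect to the range of $\Phi$ and its orthogonal complement. This shows that $L$ is positive definite for large $M$, and that $L^{-1}\to\Phi L'^{-1}\Phi^\top$ as $M\to\infty$. So the matrix $A=L^{-1/2}$ has graph $G$, and $\tau_k(A)\to\tau_k(A')$.

Given $S\subseteq V(G)$ of size $k$, let $S'$ index the branch sets that meet $S$. Then $|S'|\le k$. Let $U$ and $U'$ be the complements of $S$ and $S'$. The matrix $\Psi=\Phi_{U,U'}$ has orthonormal columns, and $\Psi^\top L_{U,U}\Psi=L'_{U',U'}$. Taking traces in

$$(L_{U,U})^{-1}\succeq\Psi(\Psi^\top L_{U,U}\Psi)^{-1}\Psi^\top$$

and using (1), we get $\mathrm{err}_A(S)\ge\mathrm{err}_{A'}(S')\ge\mathrm{opt}_k(A')$. Let $M\to\infty$. □

Let $\Gamma_p$ consist of $p$ disjoint triangles in a row, with one edge joining each triangle to the next, and with no two joining edges sharing a vertex.

**Lemma 4.10.** *For $p\ge1$, a graph with a necklace of length $2p-1$ has $\Gamma_p$ as a minor, and $\rho_{p+1}(\Gamma_p)=p+2$.*

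**Proof.** Group the sets of the necklace into the pairs $(V_{2i-2},V_{2i-1})$ for $i=1,\dots,p$. Take two edges between the sets of a pair. The graph is simple, so these edges have different ends in one of the two sets. Delete an edge of a spanning tree of that set to separate the two ends. The two resulting parts and the other set are the branch sets of a triangle. An edge from the previous pair enters $V_{2i-2}$, and an edge to the next pair leaves $V_{2i-1}$, so they meet different corners of the triangle. This gives the minor.

The $p$ triangles and the $p-1$ joining edges are the rows of an admissible tree in $P_{\Gamma_p}$. Its hinges are the $2p-2$ ends of the joining edges, and its leaves are the other $p+2$ vertices. Apply Lemma 4.3 with $k=3p-(2p-1)=p+1$. The matching upper bound is the general bound $k+1$. □

**Proof of Theorem 1.3.** The upper bound in part 1 follows from Lemmas 4.8 and 4.2 and Theorem 1.1.

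For its sharpness, let $G_1$ be a single edge. Form $G_{\beta+1}$ from two copies of $G_\beta$ and a new edge $z_1z_2$ by joining $z_i$ to all vertices of the $i$th copy. The edge $z_1z_2$ is a bridge, so $\mathrm{bd}(G_\beta)\le\beta$ by induction. Given admissible trees for the two copies, connect $z_i$ to one row of the $i$th tree and to a common row for the clique $\{z_1,z_2\}$. This doubles the number of leaves. By (6), $\max_k\rho_k(G_\beta)\ge2^\beta$. The upper bound now forces equality, and also $\mathrm{bd}(G_\beta)=\beta$.

For part 2, Theorem 4.6 shows that the graphs in $\mathcal G$ contain arbitrarily long necklaces. For $k\ge2$, apply Lemmas 4.9 and 4.10 with $p=k-1$. For $k=1$, apply Lemma 4.9 to a single edge, for which $\rho_1=2$. □

## 5. Hardness on outerplanar graphs

### 5.1. The reduction

We build a system of linear equations whose solution space has dimension $k+1$. Whichever $k$ variables are selected, some nonzero solution vanishes on them. Among the variables is a sequence $s_1,\dots,s_N$, and the error caused by a solution is essentially $\sum_j(s_j-s_{j-1})^2/s_N^2$, with $s_0=0$. This is $1/N$ if the sequence climbs in equal steps, and at least a constant if it makes one large jump. Between $s_j$ and $s_{j+1}$ we place a gadget in which a small nonzero step can be enforced only by selecting an exact cover.

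An instance of X3C consists of three-element subsets $E_1,\dots,E_p$ of a ground set, where we may assume $p\ge2$. Deciding whether some of them partition the ground set is NP-complete [13]. Assign the first primes to the elements. Let $a_i$ be the product of the primes in $E_i$, and let $t$ be the product of all the primes. An exact cover exists if and only if some of the $a_i$ have product $t$.

Fix an integer $c\ge1/\epsilon$, and put $N=(16p)^c$ and $k=p(N-1)$. The variables are $s_1,\dots,s_N$, $b_2,\dots,b_N$, and $x_{j,i},u_{j,i},v_{j,i}$ for $1\le j<N$ and $1\le i\le p$. Let $n$ be their number. We use $x_{j,0}$ as another name for $s_j$, and $b_1$ as another name for $s_1$. The $j$th *link* consists of the equations

$$u_{j,i}=x_{j,i}-x_{j,i-1},\qquad v_{j,i}=u_{j,i}-(a_i-1)x_{j,i-1}\qquad(1\le i\le p),\tag{7}$$

$$j\,s_{j+1}=(j+1)s_j+4j\,(x_{j,p}-t\,s_j),\qquad b_{j+1}=s_{j+1}-s_j.\tag{8}$$

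In a solution, $u_{j,i}=0$ means $x_{j,i}=x_{j,i-1}$, and $v_{j,i}=0$ means $x_{j,i}=a_ix_{j,i-1}$. Write the whole system as $Rf=0$, where $R$ is an integer matrix. The values of $s_1$ and of the $x_{j,i}$ with $i\ge1$ are free and determine the rest. Hence $\dim\ker R=k+1$.

Let $\delta=1/(nt^2)$ and $M=n\delta^{-1}\|R\|_F^{2n}$. Let $W$ be the diagonal matrix with entry $1$ at $b_1,\dots,b_N$ and $\delta$ elsewhere. Let $Q$ be the diagonal matrix with entry $1$ at $s_N$ and $\delta$ elsewhere. The instance of CSSP-F is $(A,k)$, where

$$B=\begin{pmatrix}MR\\Q\end{pmatrix}W^{-1},\qquad A=B(B^\top B)^{-1}.$$

It is rational and can be computed in polynomial time. Each row of $B$ has at most three nonzero entries.

The matrix $A$ has the graph obtained by putting a triangle on the variables of each equation. The part coming from link $j$ can be drawn by starting with the cycle $x_{j,0},\dots,x_{j,p}$ and attaching each new vertex to the two ends of an outer edge. We attach $u_{j,i}$ to $x_{j,i-1}x_{j,i}$, then $v_{j,i}$ to $x_{j,i-1}u_{j,i}$, then $s_{j+1}$ to $s_jx_{j,p}$, and finally $b_{j+1}$ to $s_js_{j+1}$. So each link is outerplanar. The links are joined in a row at cut vertices, so the whole graph is outerplanar.

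### 5.2. Analysis of the reduction

Let $L_0=M^2R^\top R+Q^2$, so that $(A^\top A)^{-1}=W^{-1}L_0W^{-1}$. Given $S$, let $\mathcal F$ be any basis of the vectors vanishing on $S$ that is orthonormal for the inner product $f^\top L_0g$. By (1),

$$\mathrm{err}_A(S)=\sum_{f\in\mathcal F}\|Wf\|^2.\tag{9}$$

In particular,

$$\mathrm{err}_A(S)\ge\frac{\|Wf\|^2}{\|Qf\|^2}\quad\text{for every nonzero }f\in\ker R\text{ vanishing on }S.\tag{10}$$

#### 5.2.1. Completeness

Suppose that there is an exact cover. For all $j$ and $i$, select $v_{j,i}$ if $E_i$ is in the cover, and $u_{j,i}$ otherwise. This is a set $S$ of $k$ columns. A solution vanishing on $S$ has $x_{j,p}=ts_j$, and hence $js_{j+1}=(j+1)s_j$. So these solutions are the multiples of a single vector $f_0$, in which $s_j=j/N$ and $b_j=1/N$. All entries of $f_0$ are at most $t^2$ in absolute value. Since $\|Qf_0\|\ge1$ and $n\ge N$,

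$$\frac{\|Wf_0\|^2}{\|Qf_0\|^2}\le\frac1N+\delta^2nt^4\le\frac2N.$$

Extend $f_0/\|Qf_0\|$ to a basis $\mathcal F$ as in (9), and let $g$ be another member of it. Then $Qg$ is orthogonal to $Qf_0$, and $\|Rg\|\le1/M$. Write $g=\alpha f_0+g'$ with $g'\cdot f_0=0$. By the Pythagoras Theorem, $\|Qg\|\le\|Qg'\|\le\|g'\|$.

Let $U$ be the complement of $S$, and let $\sigma$ be the smallest nonzero singular value of $R_U$. The product of the nonzero eigenvalues of $R_U^\top R_U$ is a positive integer, so $\sigma\ge\|R\|_F^{-n}$. The vector $g'$ is supported on $U$ and is orthogonal to the kernel of $R_U$. Hence $\|g'\|\le\|Rg\|/\sigma$, and

$$\|Wg\|\le\|g\|\le\frac{\|Qg\|}{\delta}\le\frac1{M\delta\sigma}\le\frac1n.$$

There are fewer than $n$ such vectors $g$. By (9),

$$\mathrm{opt}_k(A)\le\frac2N+\frac1n\le\frac3N.\tag{11}$$

#### 5.2.2. Soundness

Suppose that there is no exact cover, and let $S$ be any set of $k$ columns. Call a nonzero $f\in\ker R$ a *witness* if it vanishes on $S$ and

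$$f(s_N)^2\le4\sum_{j=1}^Nf(b_j)^2.$$

A witness satisfies $\|Qf\|^2\le f(s_N)^2+\delta^2\|f\|^2\le5\|Wf\|^2$. By (10), its existence implies $\mathrm{err}_A(S)\ge1/5$. We show that there is always a witness.

Since $\dim\ker R=k+1$, some nonzero $f\in\ker R$ vanishes on $S$. Assume that it is not a witness. Then $f(s_N)\ne0$, and we scale $f$ so that $f(s_N)=1$. Now $|f(b_j)|<1/2$ for every $j$. In particular $f(s_1)\ne1$.

Let $j$ be the largest index with $f(s_j)\ne1$. Then $f(s_{j+1})=1$ and $f(b_{j+1})\ne0$, so neither $s_{j+1}$ nor $b_{j+1}$ is in $S$. Also $f(s_j)>1/2$. Dividing the first equation of (8) by $jf(s_j)$ gives

$$\left|\frac{f(x_{j,p})}{f(s_j)}-t\right|=\frac14\left|\frac1{f(s_j)}-\frac{j+1}j\right|<1.\tag{12}$$

Since $t\ge2$, it follows that $f(x_{j,p})\ne0$.

Suppose that $S$ contained $u_{j,i}$ or $v_{j,i}$ for every $i$. By (7), the ratio $f(x_{j,p})/f(s_j)$ would be the product of some of the $a_i$. It would be an integer, and so it would equal $t$ by (12). This would give an exact cover. Hence there is an index $i_0$ such that neither $u_{j,i_0}$ nor $v_{j,i_0}$ is in $S$.

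We define a new solution $g$. Let it be zero on $s_1,\dots,s_j$ and on all links before link $j$. In link $j$, put

$$g(x_{j,i})=\begin{cases}0&\text{if }i<i_0,\\[2pt] \dfrac{f(x_{j,i})}{4f(x_{j,p})}&\text{if }i\ge i_0,\end{cases}$$

and determine the other variables from (7) and (8). Then $g(s_{j+1})=g(b_{j+1})=1$. As $g(s_{j+1})=f(s_{j+1})$, we can let $g$ agree with $f$ on all later links. Thus $g\in\ker R$.

At every variable other than $u_{j,i_0}$, $v_{j,i_0}$, $s_{j+1}$ and $b_{j+1}$, the vector $g$ vanishes whenever $f$ does. None of these four variables is in $S$, so $g$ vanishes on $S$. Finally $g(s_N)=g(b_{j+1})=1$, so $g$ is a witness. We conclude that

$$\mathrm{opt}_k(A)\ge\frac15.\tag{13}$$

By the choice of $N$, we have $k^{1-\epsilon}\le pN^{1-\epsilon}\le N/16$. If there is an exact cover, then by (11) a $k^{1-\epsilon}$-approximation has error at most $3/16<1/5$. The error of a given set can be computed exactly in polynomial time. In view of (13), such an approximation would therefore decide X3C. This completes the proof of Theorem 1.4.

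## 6. Final remarks

Theorem 1.3 classifies graph classes by their gap to the SVD. We have not obtained the corresponding classification for approximation against the optimal subset. Bounded bridge-depth gives a constant factor, and outerplanar graphs admit none unless P = NP, but we do not know where the boundary lies among the remaining minor-closed classes.

By Corollary 4.7, the worst gap of a chordal graph is an integer. It would be interesting to know whether this holds for every graph. On the algorithmic side, we do not know how to derandomize Theorem 1.1 while keeping the factor $\gamma_k(A)$. The known derandomization of projection sampling [6,18] controls the oblique projection, and so guarantees only $k+1$.

Finally, Theorem 1.4 carries over to the Column–Row Subset Selection Problem by selecting all rows, as in [5]. We leave open whether the gap of that problem is also determined by small sub-matrices.
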